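\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}

\title{\bf The Exact Smoothness Requirement for Efficient Estimation with Several Nuisance Functions, with Application to Rate Double Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ghassami2022} studied functionals whose nuisance functions each solve a conditional moment equation of their own, and gave a sufficient condition for asymptotic linearity. However, conditions that are also necessary are known only for special functionals. In this paper, we find the necessary and sufficient condition for every average of a smooth function of finitely many conditional means. There may be any number of nuisance functions of the above type, with H\"older exponents $\alpha_1,\alpha_2,\dots$ on $[0,1]^d$. In the second-order remainder of the influence function, let the error of the $i$-th nuisance function be of size $n^{-\alpha_i/d}$. A uniformly efficient estimator exists if and only if the remainder is then $o(n^{-1/2})$. The covariate density needs no smoothness. For two nuisance functions of equal dimension, we show that this rule holds in every nonredundant parametrization. In that case the smoothness required of one nuisance function, however smooth the other is, takes one of only three values: $d/4$, $d/6$ or $0$. Hence a functional that tolerates smoothness $d/6$ in each nuisance function in turn has an exactly doubly robust influence function. Within our class, this characterizes rate double robustness, a problem left open by \citet{rotnitzky2021}. We apply the results to proximal causal inference, mediation analysis and effect heterogeneity.
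\end{abstract}

\emph{Keywords: Influence Functions, Minimax Lower Bounds, Rate Double Robustness, Multiple Robustness, Proximal Causal Inference}

\section{INTRODUCTION}
\label{sec:intro}

Suppose that a parameter $\psi$ is to be estimated from $n$ independent observations, and that its influence function (IF) depends on unknown functions $\eta_1,\dots,\eta_N$ of a $d$-dimensional covariate. The usual estimator averages the IF at estimates of these nuisance functions. Its bias is a second-order remainder $R(\hat\eta,\eta)$, and with cross-fitting it is efficient when the remainder is $o_p(n^{-1/2})$ \citep{chernozhukov2018}. For the class of \citet{ghassami2022}, the remainder is a product of two errors, so that one nuisance function can make up for the other. For other parameters it contains squares, several products, or terms of higher order.

Computing the remainder is routine, but it describes a single estimator. It does not say whether a squared term is a real obstacle or a defect of the method. Nor does it say how rough the nuisance functions can be before every method fails. Such questions have been answered one family of functionals at a time, with a new estimator and a new lower bound for each.

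We show that the remainder already contains the answer. Let $\eta_i$ have H\"older exponent $\alpha_i$. The usual analysis evaluates the remainder at the estimation errors $n^{-\alpha_i/(2\alpha_i+d)}$. The correct sizes are the approximation errors $n^{-\alpha_i/d}$ at the spacing of the sample:
\begin{equation}
\label{eq:rule}
\psi\text{ is efficiently estimable}
\quad\Longleftrightarrow\quad
\sup_{|\tilde\eta_i-\eta_i|\le n^{-\alpha_i/d}\ \forall i}|R(\tilde\eta,\eta)|=o(n^{-1/2}).
\end{equation}
We prove \eqref{eq:rule} for all averages of smooth functions of finitely many conditional means (Section \ref{sec:method}). The structural condition we use is that each nuisance function solves a conditional moment equation that is free of the rougher ones. Regression functions have this property, and \citet{ghassami2022} derived it for bridge functions from double robustness. The condition is unnecessary when all $\alpha_i>d/6$, but we show by example that it cannot be dropped in general.

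We then consider two nuisance functions that need not solve equations of their own (Section \ref{sec:two}). When one of them is correct, the bias caused by an error in the other is of order two, of order three, or identically zero. This gives the three thresholds $d/4$, $d/6$ and $0$, and shows that rate double robustness and model double robustness are equivalent. Section \ref{sec:apps} gives the exact conditions for several causal parameters. All proofs are in the Supplementary Materials.

\section{RELATED WORK}
\label{sec:related}

For integral functionals of a single function, the threshold $d/4$ goes back to \citet{bickel1988}, \citet{birge1995} and \citet{kerkyacharian1996}. The closest results with two smoothness indices concern the doubly robust class of \citet{robins2008}. For the mean under missingness at random and the expected conditional covariance, \citet{robins2009} proved that root-$n$ estimation requires $\alpha_1+\alpha_2\ge d/2$. Higher-order influence functions are efficient when $\alpha_1+\alpha_2>d/2$, even without smoothness of the covariate density \citep{liu2017}. These constructions use the bilinear form of the IF. To our knowledge, neither a necessary and sufficient condition for general nonlinear functionals with several smoothness indices nor the threshold $d/6$ has appeared before. The latter is different from the rate $n^{-1/6}$ under second-order orthogonality \citep{mackey2018}, which is a sufficient estimation rate for a particular moment function.

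The existence of doubly robust moment functions was studied by \citet{robins2001}, \citet{chernozhukov2022} and \citet{ying2024}, the last of whom emphasized the convexity of the sets on which a nuisance function is constant. \citet{rotnitzky2021} characterized the mixed bias property, and left open the characterization of the parameters that admit rate doubly robust estimators. In the structure-agnostic model of \citet{balakrishnan2023}, \citet{jin2025} showed that the first-order remainder is unimprovable for a class of linear functionals of generalized regressions. That model gives the estimator no smoothness to exploit. In ours, estimators can do much better than the first-order one.

Several of our tools are borrowed. Undersmoothing on separate subsamples was developed by \citet{newey2018} and \citet{mcclean2024}. Regression of IF-based pseudo-outcomes is used as in \citet{kennedy2023}. The Taylor expansion with independent copies in \eqref{eq:sharp} is used as in \citet{koltchinskii2023}. Our lower bound uses fuzzy hypotheses \citep{tsybakov2009} with matched moments \citep{lepski1999}, and exploits the scarcity of close design points as in \citet{shen2020} and \citet{kennedy2024}. Proposition \ref{prop:gap} is related to the classical fact that a nondegenerate hypersurface with vanishing cubic form is a quadric \citep{nomizu1994}. The new ingredients are a recursion that removes the bias that rough nuisance functions induce in smooth ones, and a stationary prior that isolates any single monomial of the remainder.

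\section{PROPOSED METHOD}
\label{sec:method}

Let $V=(X,S)$, where $X\in[0,1]^d$ and $S$ is a vector of statistics with values in a bounded set $\mathcal S\subset\R^N$. Write $\mu(x)=\E[S\mid X=x]$. For a known function $\Psi$, the parameter of interest is
\[
\psi(P)=\E[\Psi(\mu(X))].
\]
This form covers many causal parameters with continuous baseline covariates, a bounded outcome, and discrete treatments, mediators, instruments or proxies. The nuisance functions are the coordinates of $\eta(x)=\pi^{-1}(\mu(x))$, for a known parametrization $\pi$.

\begin{assumption}
\label{as:smooth}
$B\subset\R^N$ is a product of compact intervals of positive length. The map $\pi$ is a $C^\infty$ diffeomorphism from a neighborhood of $B$ onto an open subset of the convex hull of $\mathcal S$, and $\Psi$ is $C^\infty$ on that subset.
\end{assumption}

Assumption \ref{as:smooth} is in force throughout. Fix $c_0\in(0,1]$ and $L>\max_{\eta\in B}|\eta|$. For $s\in(0,\infty)^N$, let $\cP(s)$ be the set of laws such that $X$ has a density with values in $[c_0,1/c_0]$, $\eta(x)\in B$ for all $x$, and $\eta_i$ has H\"older norm of order $\alpha_i=ds_i$ at most $L$. Thus $s_i$ is the ratio of smoothness to dimension. We write $\smin$ and $\smax$ for the extreme entries of $s$.

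For a smooth function $g$ of $\mu$, define
\begin{align*}
\phi_g(S;\tilde\eta)&=g(\pi(\tilde\eta))+\nabla g(\pi(\tilde\eta))^\top\{S-\pi(\tilde\eta)\},\\
R_g(\tilde\eta,\eta)&=g(\pi(\eta))-\phi_g(\pi(\eta);\tilde\eta).
\end{align*}
We multiply $\phi_g$ by a smooth cutoff in $\tilde\eta$ that equals one near $B$, so that it is defined for all $\tilde\eta\in\R^N$ and has bounded derivatives. We extend $\pi^{-1}$ in the same way. We drop the subscript when $g=\Psi$, and use the subscript $i$ when $g$ is the $i$-th coordinate of $\pi^{-1}$.

The nonparametric IF of $\psi$ is $\phi_P-\psi(P)$, where $\phi_P(V)=\phi(S;\eta(X))$. The function $R$ is its remainder, since $\psi(P)-\E[\phi(S;\tilde\eta(X))]=\E[R(\tilde\eta(X),\eta(X))]$. Let $\Pn$ denote the sample average.

\begin{definition}
The parameter $\psi$ is efficiently estimable over $\cP(s)$ if there are estimators $\hat\psi$ with $\sup_{P\in\cP(s)}P(\sqrt n\,|\hat\psi-\Pn\phi_P|>t)\to0$ for every $t>0$.
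\end{definition}

\begin{definition}
Let $\Gamma_g$ be the set of multi-indices $\gamma$ such that $\partial^\gamma_\eta R_g(\tilde\eta,\eta)|_{\eta=\tilde\eta}\ne0$ for some $\tilde\eta\in B$. The remainder exponent of $g$ is
\[
w_g(s)=\min\{\gamma^\top s:\gamma\in\Gamma_g\},\qquad \min\emptyset=\infty .
\]
\end{definition}

In words, $\Gamma_g$ lists the monomials in the errors that occur in the remainder. They all have degree $|\gamma|\ge2$. The next lemma shows that the right side of \eqref{eq:rule} is the inequality $w(s)>1/2$.

\begin{lemma}
\label{lem:taylor}
Let $s\in(0,\infty)^N$ and $C'>0$, and let $u\le w_g(s)$ be finite. There is a constant $C$ such that $|R_g(\tilde\eta,\eta)|\le C\rho^u$ whenever $\rho\in(0,1]$, $\eta\in B$ and $|\tilde\eta_i-\eta_i|\le C'\rho^{s_i}$ for all $i$. If $w_g(s)<\infty$, the supremum of $|R_g|$ over these pairs is of exact order $\rho^{w_g(s)}$ as $\rho\to0$.
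\end{lemma}

\subsection{Using Influence Functions to Estimate the Nuisance Functions}
\label{sec:effective}

To attain \eqref{eq:rule}, we want an estimator of $\eta_i$ with bias close to $n^{-s_i}$. Its variance may decay very slowly. Smoothing $S$ does not achieve this, because $\mu$ is in general only as smooth as the roughest nuisance function. We therefore smooth the pseudo-outcome $\phi_i(S;\tilde\eta(X))$, whose conditional mean is $\eta_i-R_i(\tilde\eta,\eta)$, and iterate. The exponents of the bias then follow the recursion
\begin{equation}
\label{eq:recursion}
s^{(0)}=(\smin,\dots,\smin),\qquad s_i^{(t+1)}=\min\{s_i,\,w_i(s^{(t)})\}.
\end{equation}
The map in \eqref{eq:recursion} is monotone and $s^{(1)}\ge s^{(0)}$, so the sequence is nondecreasing. Its entries lie in the finite set of numbers $\gamma^\top s\le\smax$. Hence it reaches a fixed point $s^*\le s$ after finitely many steps. We call $s^*$ the \emph{effective smoothness}.

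\begin{assumption}
\label{as:own}
For each $i$, there is a set $I\ni i$ of coordinates with $s_l\ge s_i$ for all $l\in I$, and a smooth function $\chi(S;\theta)$, affine in $S$, with $\chi,\theta\in\R^{|I|}$, such that for all $\eta\in B$,
\[
\chi(\pi(\eta);\eta_I)=0\qquad\text{and}\qquad \partial_\theta\chi(\pi(\eta);\eta_I)\text{ is invertible.}
\]
\end{assumption}

That is, $\eta_I$ solves the conditional moment equation $\E[\chi(S;\eta_I(X))\mid X]=0$, in which no rougher nuisance function appears. The assumption holds for every $s$ if the nuisance functions are regressions or conditional probabilities within strata of discrete variables. It also holds for vector-valued bridge functions whose entries share a smoothness index.

\begin{proposition}
\label{prop:effective}
$(i)$ If the condition in Assumption \ref{as:own} holds for the index $i$, then $s_i^*=s_i$.
$(ii)$ In general, $w(s^*)\ge\min\{w(s),3\smin\}$.
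\end{proposition}

\subsection{Estimation Procedure}
\label{sec:procedure}

The estimator has four tuning constants: a small $\varepsilon>0$ and large integers $p$, $M$ and $T$. Take $n$ even for simplicity, and split the sample into halves. Partition $[0,1]^d$ into $\lceil n^{(1-\varepsilon)/d}\rceil^d$ congruent cubes, of volume $\rho\asymp n^{\varepsilon-1}$. In each cube, take the first $G\nu$ observations of the first half that fall there, and divide them into $G$ groups of size $\nu=\lfloor c_0n\rho/(4G)\rfloor\asymp n^\varepsilon$. Here $G=(M+2)^{T+1}$, which is enough for every step below to use fresh groups.

We use two operations. The first is least squares regression of responses from one group on the polynomials of degree at most $p$. We set the fit to zero if the empirical Gram matrix, in a basis orthonormal under the uniform law on the cube, has an eigenvalue below $c_0^2/2$. The second takes a smooth function $F$ and independent copies $\zeta_0,\dots,\zeta_M$ of a random vector $\zeta$, and returns
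\begin{equation}
\label{eq:sharp}
F^\sharp[\zeta]=\sum_{j=0}^M\frac1{j!}\,D^jF(\zeta_0)[\zeta_1-\zeta_0,\dots,\zeta_j-\zeta_0].
\end{equation}
This is a nearly unbiased estimator of $F(\E\zeta)$. We write $\phi_g^\sharp[S;\zeta]$ when $F=\phi_g(S;\cdot)$. In each cube, proceed as follows.
\begin{enumerate}
\item Let $\hat\eta^{(0)}=\pi^{-1}(\bar S)$, where $\bar S$ is the mean of $S$ over one group.
\item For $t=0,\dots,T-1$, construct $M+1$ independent copies of the function $\hat\eta^{(t)}$. On one further group, regress $\phi_i^\sharp[S;\hat\eta^{(t)}(X)]$ on $X$, for each $i$. Call the fit $\hat\eta_i^{(t+1)}$.
\item From $M+1$ independent copies of $\hat\eta^{(T)}$, form $\hat\phi(V)=\phi^\sharp[S;\hat\eta^{(T)}(X)]$.
\end{enumerate}
Set $\hat\phi=0$ on any cube with too few observations. Average $\hat\phi$ over the second half of the sample, repeat with the halves exchanged, and let $\hat\psi$ be the mean of the two results.

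\subsection{Asymptotic Analysis}
\label{sec:analysis}

\begin{theorem}
\label{thm:upper}
Suppose that $w(s^*)>1/2$. If $\varepsilon$ is small enough, and $p$, $M$ and $T$ are large enough given $\varepsilon$, then for some $c>0$,
\[
\sup_{P\in\cP(s)}\E_P\big[(\hat\psi-\Pn\phi_P)^2\big]=O(n^{-1-c}).
\]
\end{theorem}

The proof also shows that $\hat\phi$ is bounded and converges to $\phi_P$ in mean square, uniformly in $P$. Hence Wald intervals based on the sample variance of $\hat\phi$ are asymptotically valid, uniformly over laws with $\mathrm{var}(\phi_P)$ bounded away from zero. The next result applies to all estimators and all parametrizations.

\begin{theorem}
\label{thm:lower}
Let $w=w(s)$. If $w\le1/2$, then $\psi$ is not efficiently estimable over $\cP(s)$. If $w<1/2$, there is $c>0$ such that for all large $n$,
\[
\inf_{\tilde\psi}\sup_{P\in\cP(s)}P\Big(|\tilde\psi-\psi(P)|\ge c\,n^{-2w/(1+2w)}\Big)\ge\frac13,
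\]
so that no estimator is uniformly root-$n$ consistent. Both statements hold even if $X$ is known to be uniformly distributed.
\end{theorem}

Combining the two theorems with Proposition \ref{prop:effective} gives our main result.

\begin{theorem}
\label{thm:main}
Suppose that Assumption \ref{as:own} holds, or that $\smin>1/6$. Then $\psi$ is efficiently estimable over $\cP(s)$ if and only if $w(s)>1/2$.
\end{theorem}

\begin{remark}
Each monomial of the remainder imposes one linear inequality $\gamma^\top\alpha>d/2$ on the H\"older exponents. No estimator can avoid any of these inequalities, and under the conditions of Theorem \ref{thm:main} nothing else is needed. A nuisance function whose error does not occur in the remainder may have any positive smoothness.
\end{remark}

\section{TWO NUISANCE FUNCTIONS AND RATE DOUBLE ROBUSTNESS}
\label{sec:two}

We now drop Assumption \ref{as:own}. Write $\eta=(h,q,r)$, where $h,q\in\R^k$ are the two nuisance functions, $k\ge1$, and $r\in\R^{N-2k}$ is the rest of the parametrization, which may be empty. The three blocks have smoothness indices $s_h,s_q,s_r>0$.

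\begin{assumption}
\label{as:two}
On $B$, the gradient $\nabla\Psi(\pi(\eta))$ does not depend on $r$, and the Hessian $\nabla^2\Psi(\pi(\eta))$ has rank $2k$.
\end{assumption}

The first part says that $\phi(S;\eta)$ depends on $\eta$ only through $(h,q)$. The second says that no component of $(h,q)$ is redundant. Define
\[
\omega_h=\min\{|\gamma_h|:(\gamma_h,0,0)\in\Gamma\},\qquad
\omega_q=\min\{|\gamma_q|:(0,\gamma_q,0)\in\Gamma\}.
\]
Thus $\omega_q$ is the order of the bias caused by an error in $q$ when $h$ is correct. One might expect every order $2,3,4,\dots$ to be possible, but this is not so.

\begin{proposition}
\label{prop:gap}
Under Assumption \ref{as:two}, $\omega_q\in\{2,3,\infty\}$. If $\omega_q=\infty$, then $R(\tilde\eta,\eta)=0$ for all $\tilde\eta,\eta\in B$ with $\tilde h=h$. The same holds with $h$ and $q$ exchanged.
\end{proposition}

\begin{theorem}
\label{thm:two}
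Under Assumption \ref{as:two}, $w(s^*)=w(s)=\min\{s_h+s_q,\ \omega_hs_h,\ \omega_qs_q\}$. Hence $\psi$ is efficiently estimable over $\cP(s)$ if and only if
\[
\alpha_h+\alpha_q>\frac d2,\qquad \alpha_h>\frac{d}{2\omega_h},\qquad \alpha_q>\frac d{2\omega_q}.
\]
Each of the last two thresholds equals $d/4$, $d/6$ or $0$.
\end{theorem}

\begin{corollary}
\label{cor:dr}
Under Assumption \ref{as:two}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\psi$ is efficiently estimable for some $s$ with $\alpha_h\le d/6$, and for some $s$ with $\alpha_q\le d/6$.
\item[(b)] The IF is doubly robust: on $B\times B$, $R(\tilde\eta,\eta)=0$ whenever $\tilde h=h$ or $\tilde q=q$.
\item[(c)] On $B\times B$, $|R(\tilde\eta,\eta)|\le C\,|\tilde h-h|\,|\tilde q-q|$ for some constant $C$.
\item[(d)] $\psi$ is efficiently estimable whenever $\alpha_h+\alpha_q>d/2$.
\end{enumerate}
\end{corollary}

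Statement (d) is rate double robustness in the minimax sense, and (b) is model double robustness. Statement (a) asks only for a limited trade-off, by any method at all, and yet it forces the exact identity (b). Proposition \ref{prop:link} below shows that all three thresholds occur, and that $d/6$ in (a) cannot be replaced by a larger number.

\begin{remark}
Taking $h$ and $q$ of equal dimension excludes no nonredundant doubly robust case. A nondegenerate quadratic form cannot vanish on a subspace of more than half the dimension. So if the Hessian has rank $\dim h+\dim q$ and the dimensions differ, the larger block has order two. By Theorem \ref{thm:lower}, it then needs smoothness above $d/4$.
\end{remark}

\section{APPLICATIONS IN CAUSAL INFERENCE}
\label{sec:apps}

In this section, $A$ is a binary treatment, $Y$ is a bounded outcome, and $e(X)=P(A=1\mid X)$. The set $B$ is any box on which Assumption \ref{as:smooth} holds. We write $\Delta h=h-\tilde h$, and similarly for the other nuisance functions.

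\medskip\noindent
{\bf Proximal causal inference.}
Let the proxies $Z$ and $W$ take values in $\{1,\dots,k\}$, as in \citet{shi2020}. Let $\mathbf G(x)$ have entries $P(A=1,Z=z,W=w\mid X=x)$, and suppose that it is invertible. The bridge functions $h(x),q(x)\in\R^k$ solve
\[
\E[A\{Y-h_W(X)\}\mid Z,X]=0,\qquad \E[1-Aq_Z(X)\mid W,X]=0.
\]
The functional that identifies the counterfactual mean is $\psi_{\rm prox}=\E[h_W(X)]$, and $\phi=h_W+Aq_Z(Y-h_W)$ \citep{cui2024,ghassami2022}. Since $\sum_{z,w}q_z\mathbf G_{zw}=1$, we may take $r$ to be all entries of $\mathbf G$ except one, which lies in a row with $q_z\ne0$.

\medskip\noindent
{\bf Mediation analysis.}
Let $D$ be a binary mediator. Put $p_a(j)=P(D=j\mid A=a,X)$ and $b_j=\E[Y\mid A=1,D=j,X]$. The mediation functional is $\psi_{\rm med}=\E[\sum_jp_0(j)b_j]$ \citep{tchetgen2012}. The nuisance functions are $e$, $p=(p_0(1),p_1(1))$ and $b=(b_0,b_1)$.

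\medskip\noindent
{\bf Effect heterogeneity.}
Let $m_a=\E[Y\mid A=a,X]$ and $\tau=m_1-m_0$. The parameter $\psi_{\rm het}=\E[\tau(X)^2]$ is the second moment that enters the variance of the conditional effect \citep{levy2021}. We take the nuisance functions to be $e$, $m_0$ and $\tau$, so that the effect may be smoother than either regression.

\begin{proposition}
\label{prop:apps}
These parameters are efficiently estimable if and only if the following conditions hold.
\[
\begin{array}{ll}
\psi_{\rm prox}: & \alpha_h+\alpha_q>d/2;\\[2pt]
\psi_{\rm med}: & \min\{\alpha_b+\alpha_p,\ \alpha_b+\alpha_e,\ \alpha_p+\alpha_e\}>d/2;\\[2pt]
\psi_{\rm het}: & \alpha_\tau>d/4\quad\text{and}\quad\alpha_e+\min\{\alpha_{m_0},\alpha_\tau\}>d/2 .
\end{array}
\]
\end{proposition}

For comparison, if the bridge functions are estimated at the usual rates $n^{-\alpha/(2\alpha+d)}$, the product condition of \citet{ghassami2022} becomes $\sqrt{\alpha_h\alpha_q}>d/2$. The exact condition replaces this geometric mean by the sum, for any positive smoothness of $r$.

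\medskip\noindent
{\bf Averages on a transformed scale.}
Let $\psi_F=\E[F(m_1(X))]$, where $F$ is smooth and $F'>0$. With $F=\log$ or $F=\mathrm{logit}$, this is one arm of the average log risk ratio or log odds ratio. Here $S=(A,AY)$.

\begin{proposition}
\label{prop:link}
Let $h=m_1$. For both of the following choices of $q$, Assumption \ref{as:two} holds and $\omega_q=\infty$.
$(i)$ If $q=e$, then $\omega_h=2$ unless $F$ is affine on the range of $h$.
$(ii)$ If $q=e/\sqrt{F'(m_1)}$, then $\omega_h=\infty$ when $F$ is a ratio of affine functions on the range of $h$, and $\omega_h=3$ otherwise.
\end{proposition}

For instance, if $e$ is very smooth, efficient estimation of $\E[\log m_1(X)]$ is possible exactly when $m_1$ has smoothness above $d/4$. If instead $e\sqrt{m_1}$ is very smooth, the threshold is exactly $d/6$.

\section{CONCLUSION}
\label{sec:conclusion}

We have shown that, for averages of smooth functions of conditional means, the remainder of the first-order IF determines when efficient estimation is possible by any method. With two nuisance functions there are three possible thresholds, and rate double robustness coincides with model double robustness.

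The results have limits. Variables other than $X$ enter through finitely many statistics, so continuous proxies and the resulting ill-posedness are not covered. We do not claim that the rate in Theorem \ref{thm:lower} is sharp when $w<1/2$. Outside Theorems \ref{thm:main} and \ref{thm:two}, the case $w(s^*)\le1/2<w(s)$ is not settled, and the Supplementary Materials show that \eqref{eq:rule} can fail there. Finally, our estimator splits the sample many times. It establishes what is attainable, and we make no claim about its finite-sample performance.

\newpage
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}
\appendix

\section{A REMARK ON ASSUMPTION \ref{as:own}}

Some structural condition is needed for \eqref{eq:rule}. Let $S=(Y,Y^2,Z)$ with $Y,Z\in[-1,1]$, and let
\[
\psi=\E\big[\E[Y\mid X]\,\E[Z\mid X]+\tfrac12\mathrm{var}(Y\mid X)^2\big].
\]
Take the nuisance functions $t=\E[Y\mid X]$, $a=\mathrm{var}(Y\mid X)$ and $b=\E[Z\mid X]-at$, with $B$ a small box centered at $(0,1/2,0)$. Then $\pi(t,a,b)=(t,\,t^2+a,\,b+at)$, and direct calculation gives
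\[
R=\Delta t\,\Delta b+t\,\Delta t\,\Delta a+\tfrac12(\Delta a)^2 .
\]
If $s_a=s_b=1$, then $w(s)>1$ for every $s_t>0$.

\begin{proposition}
\label{prop:counter}
In this example, if $s_a=s_b=1$ and $s_t<1/12$, no estimator is uniformly root-$n$ consistent over $\cP(s)$.
\end{proposition}

The reason is that the variance $a$, although smooth, cannot be estimated well when the mean $t$ is very rough.

\section{PROOFS}

Constants $C$ and $c$ may change from line to line. They never depend on $n$, $P$ or $x$. Since $B$ is the closure of its interior, a smooth function that vanishes on $B$ does so together with all its derivatives.

\begin{proof}[Proof of Lemma \ref{lem:taylor}]
Since $R_g$ is bounded, we may assume that $\rho$ is small. Choose an integer $J$ with $J\smin>u$. Taylor expansion in the second argument gives
\[
R_g(\tilde\eta,\eta)=\sum_{|\gamma|<J}c_\gamma(\tilde\eta)(\eta-\tilde\eta)^\gamma+O(|\eta-\tilde\eta|^J),
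\]
with smooth coefficients $c_\gamma$. A term with $\gamma\in\Gamma_g$ is $O(\rho^{\gamma^\top s})$. If $\gamma\notin\Gamma_g$, then $c_\gamma$ and all its derivatives vanish at $\eta\in B$, so $c_\gamma(\tilde\eta)=O(|\eta-\tilde\eta|^J)$. This proves the bound.

Now let $u=w_g(s)<\infty$. Choose an interior point $\tilde\eta$ of $B$ at which $c_\gamma\ne0$ for some $\gamma$ with $\gamma^\top s=u$. For $\eta_i=\tilde\eta_i+\rho^{s_i}t_i$, the ratio $R_g/\rho^u$ converges to $\sum_{\gamma^\top s=u}c_\gamma(\tilde\eta)t^\gamma$. This polynomial is nonzero at some $t\in[-C',C']^N$.
\end{proof}

We use the following observation for both Proposition \ref{prop:effective} and Theorem \ref{thm:two}.

\begin{lemma}
\label{lem:fixed}
Let $I$ be a set of coordinates with $s_i\ge v$ for all $i\in I$. Suppose that every $\gamma\in\bigcup_{i\in I}\Gamma_i$ satisfies $\gamma_I\ne0$ or $\gamma^\top s^*\ge v$. Then $s_i^*\ge v$ for all $i\in I$.
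\end{lemma}

\begin{proof}
Let $i$ minimize $s_i^*$ over $I$, and suppose that $s_i^*<v$. Since $s^*$ is a fixed point of \eqref{eq:recursion}, $s_i^*=\gamma^\top s^*$ for some $\gamma\in\Gamma_i$. By hypothesis, $\gamma_I\neq0$. But $|\gamma|\ge2$, so $\gamma^\top s^*\ge s_i^*+\smin$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:effective}]
$(i)$ Let $\tilde\eta,\eta\in B$, $\tilde\mu=\pi(\tilde\eta)$ and $\mu=\pi(\eta)$. Differentiate the identity $\chi(\mu;(\pi^{-1})_I(\mu))=0$ at $\tilde\mu$. Because $\chi$ is affine in its first argument,
\[
D(\pi^{-1})_I(\tilde\mu)(\mu-\tilde\mu)=-\{\partial_\theta\chi(\tilde\mu;\tilde\eta_I)\}^{-1}\{\chi(\mu;\tilde\eta_I)-\chi(\tilde\mu;\tilde\eta_I)\}.
\]
The right side vanishes when $\eta_I=\tilde\eta_I$, and then $R_l(\tilde\eta,\eta)=0$ for all $l\in I$. So every $\gamma\in\Gamma_l$ has $\gamma_I\ne0$. Apply Lemma \ref{lem:fixed} with $v=s_i$.

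$(ii)$ We have $s_i^*\ge s_i^{(1)}\ge\min\{s_i,2\smin\}$. Let $\gamma\in\Gamma$. If $\gamma$ involves only coordinates with $s_i^*=s_i$, then $\gamma^\top s^*\ge w(s)$. Otherwise it involves a coordinate with $s_i^*\ge2\smin$, and $|\gamma|\ge2$ gives $\gamma^\top s^*\ge3\smin$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $u=\min\{1,w(s^*)\}$, $\kappa=\varepsilon/\{2(1-\varepsilon)\}$ and $\sigma=\nu^{-1/2}$. Then $\sigma\asymp n^{-\varepsilon/2}\asymp\rho^\kappa$. We require
\[
(1-\varepsilon)u>\tfrac12,\qquad \kappa\le\min\{1/d,\smin\},\qquad p\ge d\smax,\qquad (M+1)\varepsilon/2\ge\max\{1,\smax\}.
\]
Let $u^{(t)}$ follow the recursion \eqref{eq:recursion}, started at $u^{(0)}=(\kappa,\dots,\kappa)$. Its smallest entry at least doubles in each step until it reaches $\smin$. By monotonicity, $u^{(T)}\ge s^*$ for all large $T$, and we take such a $T$.

\medskip\noindent
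{\bf Step 1: Independence.}
Extend the first half of the sample to an infinite i.i.d.\ sequence, independent of the second half. In this sequence, the first $G\nu$ observations in a cube $Q$ are i.i.d.\ from $P(\cdot\mid X\in Q)$, and they are independent across cubes. The expected number of observations of the first half in $Q$ is at least $2G\nu$. By Chernoff's inequality, the extension is needed with probability at most $\rho^{-1}e^{-c\nu}$. All estimators below are bounded by constants, so we may analyze the estimator built from the extended sequence.

\medskip\noindent
{\bf Step 2: The two operations.}
A regression fit on $Q$ has the form $\sum_{l=1}^\nu W_l(x)Y_l$, where the weights depend only on the covariates $X_1,\dots,X_\nu$ of the group. The basis functions are bounded by a constant, so the eigenvalue cutoff gives $|W_l(x)|\le C/\nu$. The population Gram matrix is at least $c_0^2$ times the identity. By Hoeffding's inequality, the fit is set to zero with probability at most $Ce^{-c\nu}$. Otherwise it reproduces polynomials of degree at most $p$, and Taylor approximation of $\eta_i$ on $Q$ gives
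\begin{equation}
\label{eq:reproduce}
\Big|\sum_lW_l(x)\eta_i(X_l)-\eta_i(x)\Big|\le C\rho^{s_i},\qquad x\in Q .
\end{equation}

Next, let $F$ have bounded derivatives, let $\zeta$ and a fixed vector $z$ be bounded by a constant, and put $\epsilon_z=\max_j|\zeta_j-z|$. Given $\zeta_0$, the mean of $F^\sharp[\zeta]$ is the Taylor polynomial of $F$ about $\zeta_0$, evaluated at $\E\zeta$. This gives the first of the following bounds. The other two follow term by term from \eqref{eq:sharp}.
\begin{align}
|\E F^\sharp[\zeta]-F(\E\zeta)|&\le C\,\E|\zeta-z|^{M+1},\label{eq:s1}\\
|F^\sharp[\zeta]-F(z)|&\le C\epsilon_z,\label{eq:s2}\\
|F^\sharp[\zeta]|&\le C\epsilon_z^2\qquad\text{if }F(z)=0\text{ and }DF(z)=0.\label{eq:s3}
\end{align}

\medskip\noindent
{\bf Step 3: The nuisance estimators.}
Write $\bar\eta^{(t)}(x)=\E\hat\eta^{(t)}(x)$, and let $\|\cdot\|_j$ be the $L_j$ norm of a random variable. We show by induction that $\hat\eta^{(t)}$ is bounded by a constant, and that for all $x$, $i$ and $j\ge1$,
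\begin{equation}
\label{eq:induction}
\|\hat\eta^{(t)}(x)-\eta(x)\|_j\le C_j\sigma,\qquad |\bar\eta^{(t)}_i(x)-\eta_i(x)|\le C\rho^{u_i^{(t)}} .
\end{equation}
On a cube, $\mu$ oscillates by at most $C\rho^{\min\{1/d,\smin\}}\le C\sigma$. So $\|\bar S-\mu(x)\|_j\le C_j\sigma$ by Hoeffding's inequality. The extension of $\pi^{-1}$ is bounded and Lipschitz, which proves the case $t=0$.

Assume the claim for $t$. The responses $Y_l=\phi_i^\sharp[S_l;\hat\eta^{(t)}(X_l)]$ are bounded, and hence so is $\hat\eta^{(t+1)}$. Let $Y_l^\circ=\phi_i(S_l;\eta(X_l))$. The copies of $\hat\eta^{(t)}$ are independent of the group, so \eqref{eq:s2} gives $\|Y_l-Y_l^\circ\|_j\le C_j\sigma$. By Minkowski's inequality, $\|\sum_lW_l(x)(Y_l-Y^\circ_l)\|_j\le C_j\sigma$. Given the covariates, the $Y_l^\circ$ are bounded and independent, with means $\eta_i(X_l)$. Hoeffding's inequality and \eqref{eq:reproduce} then give $\|\sum_lW_l(x)Y_l^\circ-\eta_i(x)\|_j\le C_j\sigma$. This proves the first bound for $t+1$.

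For the second bound, note that $\phi_i^\sharp$ is affine in $S$. By \eqref{eq:s1},
\begin{align*}
\E[Y_l\mid X_1,\dots,X_\nu]&=\phi_i\big(\mu(X_l);\bar\eta^{(t)}(X_l)\big)+O(\sigma^{M+1})\\
&=\eta_i(X_l)-R_i\big(\bar\eta^{(t)}(X_l),\eta(X_l)\big)+O(\sigma^{M+1}).
\end{align*}
Lemma \ref{lem:taylor}, applied with the exponents $u^{(t)}$, shows that the term $R_i$ is $O(\rho^{u_i^{(t+1)}})$. Also $\sigma^{M+1}\le C\rho^{\smax}$. Multiplying by $W_l(x)$, summing, taking expectations and using \eqref{eq:reproduce} completes the induction.

\medskip\noindent
{\bf Step 4: The functional.}
Let $\mathbb P'$ be the average over the second half, and let $P$ denote integration over $V$ only. Then
\[
\mathbb P'\hat\phi-\mathbb P'\phi_P=(\mathbb P'-P)(\hat\phi-\phi_P)+P(\hat\phi-\phi_P).
\]
By \eqref{eq:s2} and \eqref{eq:induction}, $\E P(\hat\phi-\phi_P)^2\le C\sigma^2$. So the first term has second moment at most $C\sigma^2/n$.

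Put $F_x=R(\cdot,\eta(x))$. The operation $\sharp$ is linear and fixes constants, so
\[
P(\hat\phi-\phi_P)=-\int F_x^\sharp[\hat\eta^{(T)}(x)]\,dP_X(x).
\]
By \eqref{eq:s1}, \eqref{eq:induction} and Lemma \ref{lem:taylor}, the mean of the integrand is
\[
R(\bar\eta^{(T)}(x),\eta(x))+O(\sigma^{M+1})=O(\rho^u+n^{-1}).
\]
The function $F_x$ and its gradient vanish at $\eta(x)$. By \eqref{eq:s3}, the integrand therefore has $L_2$ norm at most $C\sigma^2$. The integrals over the $1/\rho$ cubes are independent, and each has variance at most $C\rho^2\sigma^4$. Altogether,
\[
\E(\mathbb P'\hat\phi-\mathbb P'\phi_P)^2\le C\big(\sigma^2/n+\rho^{2u}+n^{-2}+\rho\sigma^4\big)\le C\big(n^{-1-\varepsilon}+n^{-2(1-\varepsilon)u}\big).
\]
The same bound holds with the halves exchanged, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Steps 1 and 2 apply to any interior point $\eta^0$ of $B$ and any multi-index $\gamma\ne0$ with $u=\gamma^\top s\le1/2$. For a large constant $C_1$, put
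\[
K=C_1n^{2/(1+2u)}\ge C_1n,\qquad \delta_i=K^{-s_i},\qquad \bar\delta=K^{-\smin}.
\]
Then $\delta^\gamma=K^{-u}$. The symbol $\circ$ denotes the coordinatewise product. In Steps 1 and 2, the constants do not depend on $C_1$.

\medskip\noindent
{\bf Step 1: Two stationary priors.}
Fix an integer $J\ge|\gamma|$ with $(J+1)\smin>u$, and let $\lambda_0$ be the uniform law on $[-1,1]^N$. The monomials of degree at most $J$ have an invertible Gram matrix under $\lambda_0$. So there are $\beta>0$ and a polynomial $U$, with $|U|\le1$ on $[-1,1]^N$, such that
\[
\int\xi^{\gamma'}U(\xi)\,d\lambda_0(\xi)=\beta\,1\{\gamma'=\gamma\}\qquad\text{for all }|\gamma'|\le J.
\]
Then $d\lambda_1=(1+U)\,d\lambda_0$ is a probability law. For any $F$ that is smooth near $0$, Taylor expansion gives
\begin{equation}
\label{eq:match}
\int F(\delta\circ\xi)\,d(\lambda_1-\lambda_0)(\xi)=\frac{\beta}{\gamma!}\,\partial^\gamma F(0)\,\delta^\gamma+O\big(\|F\|_{C^{J+1}}\bar\delta^{J+1}\big),
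\end{equation}
and $\bar\delta^{J+1}=o(\delta^\gamma)$.

Take a Poisson process of unit intensity on $\R^d$. Under hypothesis $\theta\in\{0,1\}$, give its points $z$ independent marks $\xi_z\sim\lambda_\theta$. Retain the points that have no other point within distance $2$; this is the hard-core process of \citet{matern1986}. Let $\varphi:\R^d\to[0,1]$ be a nonzero smooth function supported in the unit ball. Summing over the retained points, define
\[
\zeta(y)=\sum_z\xi_z\varphi(y-z),\qquad \varphi^*=\sum_z\varphi(-z).
\]
The bumps have disjoint supports. The field $\zeta$ is stationary, and $\zeta(y)$ depends only on the marked points within distance $3$ of $y$. Moreover, $\zeta(0)$ has the law of $\varphi^*\xi$, with $\xi\sim\lambda_\theta$ independent of $\varphi^*$, and $\varphi^*>0$ with positive probability. Under hypothesis $\theta$, let
\[
\eta(x)=\eta^0+\theta v+\delta\circ\zeta(K^{1/d}x),
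\]
where the constant vector $v$ solves
\begin{equation}
\label{eq:shift}
\E_1\pi(\eta^0+v+\delta\circ\zeta(0))=\E_0\pi(\eta^0+\delta\circ\zeta(0)).
\end{equation}
As a function of $v$ near $0$, the left side converges in $C^2$ to the diffeomorphism $\pi(\eta^0+v)$. At $v=0$ the two sides differ by $O(\delta^\gamma)$, by \eqref{eq:match}. So for large $n$, the inverse function theorem gives a solution with $|v|\le C\delta^\gamma$. By stationarity, \eqref{eq:shift} makes $\E_\theta\mu(x)$ the same under both hypotheses, at every $x$.

The function $\delta_i\zeta_i(K^{1/d}\,\cdot)$ has H\"older norm of order $ds_i$ bounded uniformly in $K$ and in the realization. This bound can be made as small as we wish by multiplying $\varphi$ by a small constant. Thus, for large $n$, every realization of $\eta$ satisfies the constraints of $\cP(s)$.

It remains to specify the law of the data. Let $X$ be uniform. The point $\pi(\eta^0)$ is interior to the convex hull of finitely many points $o_l\in\mathcal S$. Hence there are affine functions $p_l(\mu)$, bounded away from zero near $\pi(\eta^0)$, with $\sum_lp_l(\mu)=1$ and $\sum_lp_l(\mu)o_l=\mu$. Given $X=x$, let $S=o_l$ with probability $p_l(\pi(\eta(x)))$. Let $\mathbb Q_\theta$ be the law of the whole sample, averaged over the prior.

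\medskip\noindent
{\bf Step 2: The mixtures are close.}
Condition on $X_1,\dots,X_n$, and join two observations if their distance is at most $6K^{-1/d}$. Under either $\mathbb Q_\theta$, the values of $S$ on different connected components are independent. On a component of size one they have the same law under both hypotheses, by \eqref{eq:shift} and because the $p_l$ are affine.

Consider a component of size $m\ge2$, and a string of outcomes $(l_1,\dots,l_m)$ on it. Its probability is $\E_\theta\prod_{j=1}^mp_{l_j}(\pi(\eta(X_j)))\ge c^m$. Removing the shift $v$ changes this probability by at most $Cm\delta^\gamma$. Given the unmarked Poisson process, the product involves at most $m$ marks. As a function of $\delta\circ\xi_z$ for any one mark, it has $C^{J+1}$ norm at most $C^m$. Change the laws of the marks one at a time and apply \eqref{eq:match}. This shows that the two probabilities of the string differ by at most $C^m\delta^\gamma$. There are at most $C^m$ strings. So the $\chi^2$ divergence on the component, and hence the Kullback--Leibler divergence, is at most $C^m\delta^{2\gamma}$.

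A connected graph on $m$ labeled vertices contains one of the $m^{m-2}$ spanning trees. The expected number of components of size $m$ is therefore at most
\[
\binom nm m^{m-2}(C/K)^{m-1}\le C^mn\,(n/K)^{m-1}.
\]
Since $n/K\le1/C_1$, for large $C_1$ we obtain
\[
\mathrm{KL}(\mathbb Q_1,\mathbb Q_0)\le n\,\delta^{2\gamma}\sum_{m\ge2}C^m(n/K)^{m-1}\le Cn^2K^{-1-2u}=C\,C_1^{-1-2u}\le\tfrac18 .
\]
Fix such a $C_1$. By Pinsker's inequality, the two error probabilities of any test between $\mathbb Q_0$ and $\mathbb Q_1$ sum to at least $3/4$.

\medskip\noindent
{\bf Step 3: The functional is separated.}
Now choose $\gamma\in\Gamma$ with $\gamma^\top s=w$, so that $u=w$. By continuity, there is an interior point $\eta^0$ with $\partial_\eta^\gamma R(\eta^0,\eta^0)\ne0$. Write
\[
\psi=\int\phi(\mu(x);\eta^0)\,dx+\Lambda,\qquad \Lambda=\int R(\eta^0,\eta(x))\,dx .
\]
The first integral is affine in $\mu$, so it has the same mean under both priors. The gradient of $R(\eta^0,\cdot)$ is $O(\bar\delta)$ within distance $C\bar\delta$ of $\eta^0$. Hence removing the shift $v$ changes $\E_1\Lambda$ by $O(\bar\delta\,\delta^\gamma)$. Applying \eqref{eq:match} given $\varphi^*$, we find
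\[
\E_1\psi-\E_0\psi=\E_1\Lambda-\E_0\Lambda=\frac\beta{\gamma!}\,\E[(\varphi^*)^{|\gamma|}]\;\partial_\eta^\gamma R(\eta^0,\eta^0)\,K^{-w}\{1+o(1)\}.
\]
Let $D_n\asymp n^{-2w/(1+2w)}$ be the absolute value of this difference. The values of $\eta$ at distance more than $6K^{-1/d}$ are independent, so
\begin{equation}
\label{eq:priorvar}
\mathrm{var}_\theta(\psi)\le C/K,\qquad \mathrm{var}_\theta(\Lambda)\le C\bar\delta^4/K .
\end{equation}

Suppose that $w<1/2$. Then $|\psi-\E_\theta\psi|\le D_n/4$ with prior probability $1-o(1)$. Given an estimator $\tilde\psi$, choose the $\theta$ for which $\E_\theta\psi$ is closer to $\tilde\psi$. Applying Step 2 to this test gives
\[
2\sup_{P\in\cP(s)}P(|\tilde\psi-\psi(P)|\ge D_n/4)+o(1)\ge3/4.
\]
This proves the stated lower bound. Since $\phi_P$ is bounded and $\sqrt n\,D_n\to\infty$, it also rules out efficient estimation.

Suppose that $w=1/2$, so that $D_n\asymp n^{-1/2}$, and that $\hat\psi$ is uniformly efficient. For every $P$ in the support of the priors, $\Pn\phi_P-\Pn\phi(S;\eta^0)$ has mean $\Lambda$ and variance at most $C\bar\delta^2/n$. Together with \eqref{eq:priorvar}, this gives
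\[
\hat\psi-\Pn\phi(S;\eta^0)=\E_\theta\Lambda+o_p(n^{-1/2})\qquad\text{under }\mathbb Q_\theta .
\]
The left side is a statistic. It yields a test whose error probabilities both tend to zero, which contradicts Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity is Theorem \ref{thm:lower}. Under either hypothesis, Proposition \ref{prop:effective} shows that $w(s)>1/2$ implies $w(s^*)>1/2$. Then Theorem \ref{thm:upper} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Let $y(\eta)=\nabla\Psi(\pi(\eta))$ and $H=\nabla^2\Psi(\pi(\eta))$. Subscripts $a,b,c$ on $y$ and $\pi$ denote partial derivatives in $\eta$, so that $y_a=H\pi_a$. Define
\[
\cK(\eta)=\mathrm{span}\{\pi_a:a\text{ an $r$-index}\},\qquad
\cT(\eta)=\mathrm{span}\{\pi_a:a\text{ a $q$- or $r$-index}\}.
\]
Assumption \ref{as:two} gives $\ker H=\cK$. Regard $h$ and $q$ as functions of $\mu$. Then $\cT=\ker Dh$ and $\cK=\ker Dh\cap\ker Dq$. The remainders of the coordinates of $h$ form the vector
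\begin{equation}
\label{eq:Rh}
R_h(\tilde\eta,\eta)=h-\tilde h-Dh(\pi(\tilde\eta))\{\pi(\eta)-\pi(\tilde\eta)\},
\end{equation}
and similarly for $R_q$. Put $E_{ab}=y_b^\top\pi_a=\pi_a^\top H\pi_b$. From $\partial_aR=\{y(\eta)-y(\tilde\eta)\}^\top\pi_a(\eta)$ we obtain, at $\eta=\tilde\eta$,
\begin{equation}
\label{eq:derivs}
\partial_{ab}R=E_{ab},\qquad \partial_{abc}R=\partial_cE_{ab}+y_c^\top\pi_{ab}.
\end{equation}
We will use the following elementary fact. If linearly independent vectors vary smoothly along a curve, and their derivatives lie in their span, then the span is constant. Each of the three steps below also records a property of $R_h$ that is needed for Theorem \ref{thm:two}.

\medskip\noindent
{\bf Step 1: Any $\omega_q$.}
Let $b$ and $c$ be $r$-indices, and let $a$ be any index. We have $y_a^\top\pi_b=0$ and $y_{ac}=0$. Differentiating the first identity in direction $c$ gives $y_a^\top\pi_{bc}=0$. Since $a$ is arbitrary, $\pi_{bc}\in\ker H=\cK$. So $\cK$ does not depend on $r$, and $\pi(\tilde h,\tilde q,r)-\pi(\tilde\eta)\in\cK(\tilde\eta)$. By \eqref{eq:Rh},
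\begin{equation}
\label{eq:P1}
R_h=R_q=0\qquad\text{whenever }(h,q)=(\tilde h,\tilde q).
\end{equation}

\medskip\noindent
{\bf Step 2: $\omega_q\ge3$.}
By \eqref{eq:derivs} and $\ker H=\cK$, we have $E_{ab}=0$ on $B$ for all $q$- and $r$-indices $a,b$. So $\cT$ is orthogonal to the $k$ vectors $y_c=H\pi_c$, where $c$ is a $q$-index. These vectors are linearly independent, because $\ker H=\cK$. Since $\dim\cT=N-k$,
\begin{equation}
\label{eq:lagrange}
\cT=\{z\in\R^N:y_c^\top z=0\text{ for all $q$-indices }c\}.
\end{equation}
Let $a$ be a $q$- or $r$-index, $b$ an $r$-index and $c$ a $q$-index. Differentiating $y_c^\top\pi_a=0$ in direction $b$ gives $y_c^\top\pi_{ab}=0$. By \eqref{eq:lagrange}, $\pi_{ab}\in\cT$, so $\cT$ does not depend on $r$. In particular, $\pi_c(\tilde h,\tilde q,r)\in\cT(\tilde\eta)$. By \eqref{eq:Rh},
\begin{equation}
\label{eq:P2}
\partial_qR_h=0\qquad\text{whenever }(h,q)=(\tilde h,\tilde q).
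\end{equation}

\medskip\noindent
{\bf Step 3: $\omega_q\ge4$.}
Now \eqref{eq:derivs} also gives $y_c^\top\pi_{ab}=0$ for all $q$-indices $a,b,c$. With Step 2, this shows that $\pi_{ab}\in\cT$ for all $q$- and $r$-indices $a,b$. So $\cT$ is constant on each slice $\{\eta\in B:h=\tilde h\}$. On the slice, $\pi(\eta)-\pi(\tilde\eta)\in\cT$, and therefore
\begin{equation}
\label{eq:P3}
R_h=0\qquad\text{whenever }h=\tilde h .
\end{equation}
All derivatives of $y$ along the slice are orthogonal to the constant space $\cT$, and hence so is $y(\eta)-y(\tilde\eta)$. Thus $\partial_aR=\{y(\eta)-y(\tilde\eta)\}^\top\pi_a(\eta)=0$ on the slice, for every $q$- or $r$-index $a$. Since $R(\tilde\eta,\tilde\eta)=0$, the remainder vanishes on the whole slice. In particular, $\omega_q=\infty$.

The statement for $\omega_h$ follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $w^\circ=\min\{s_h+s_q,\omega_hs_h,\omega_qs_q\}$. By definition, $w(s)\le\min\{\omega_hs_h,\omega_qs_q\}$. If some mixed second derivative in $h$ and $q$ belongs to $\Gamma$, then also $w(s)\le s_h+s_q$. If none does, the rank condition forces $\omega_h=\omega_q=2$, and the same inequality follows. So $w(s^*)\le w(s)\le w^\circ$.

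It remains to show that $w(s^*)\ge w^\circ$. By symmetry, assume that $s_q\le s_h$. Apply Lemma \ref{lem:fixed} to the coordinates of $(h,q)$, using \eqref{eq:P1}. This shows that $s_i^*\ge s_q$ for all of them. Next, by \eqref{eq:P1}, \eqref{eq:P2} and \eqref{eq:P3}, every monomial of $R_h$ with $\gamma_h=0$ has $|\gamma_q|\ge\omega_q-1$, and there is no such monomial when $\omega_q=\infty$. Lemma \ref{lem:fixed}, applied to the coordinates of $h$, now gives
\[
s_i^*\ge v\coloneqq\min\{s_h,(\omega_q-1)s_q\}\qquad\text{for all $h$-indices }i .
\]

The remainder $R(\tilde\eta,\eta)$ does not depend on $\tilde r$. So its derivative of order $(\gamma_h,\gamma_q,\gamma_r)$ on the diagonal is obtained by differentiating in $r$ its derivative of order $(\gamma_h,\gamma_q,0)$ on the diagonal. Hence $\gamma\in\Gamma$ implies $(\gamma_h,\gamma_q,0)\in\Gamma$, and in particular $|\gamma_h|+|\gamma_q|\ge2$. If $\gamma_h=0$, then $\gamma^\top s^*\ge\omega_qs_q$. Otherwise,
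\[
\gamma^\top s^*\ge v+s_q=\min\{s_h+s_q,\omega_qs_q\}.
\]
In both cases $\gamma^\top s^*\ge w^\circ$. The remaining claims follow from Theorems \ref{thm:upper} and \ref{thm:lower} and Proposition \ref{prop:gap}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dr}]
By Theorem \ref{thm:two}, (a) implies $\omega_h>3$ and $\omega_q>3$, and Proposition \ref{prop:gap} then gives (b). Under (b), $R(\tilde\eta,\eta)$ equals its mixed second difference in $h$ and $q$. Integrating the bounded mixed derivative over the segments $[\tilde h,h]$ and $[\tilde q,q]$ gives (c). Statement (c) implies $\omega_h=\omega_q=\infty$, so (d) follows from Theorem \ref{thm:two}. Finally, (d) clearly implies (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:apps}]
For $\psi_{\rm prox}$, let $S$ consist of the variables $A1\{Z=z,W=w\}$ and $AY1\{Z=z\}$, together with $1\{W=w\}$ for $w<k$. The two bridge equations have Jacobians $-\mathbf G$ and $-\mathbf G^\top$, and the entries of $r$ are regressions. So Assumption \ref{as:own} holds. The remainder is $R=(\Delta q)^\top\mathbf G\,\Delta h$, which gives $w(s)=s_h+s_q$. Apply Theorem \ref{thm:main}.

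For $\psi_{\rm med}$, let $S=(A,\,AD,\,(1-A)D,\,ADY,\,A(1-D)Y)$. Each nuisance function is a regression within a stratum, so Assumption \ref{as:own} holds. The remainder is
\[
R=\sum_{j=0}^1\Delta b_j\Big\{p_0(j)-\tilde p_0(j)\frac{e\,p_1(j)}{\tilde e\,\tilde p_1(j)}\Big\}+\frac{\tilde b_1-\tilde b_0}{1-\tilde e}\,\Delta p_0(1)\,\Delta e .
\]
Its monomials are of the types $\Delta b\,\Delta p$, $\Delta b\,\Delta e$, $\Delta p\,\Delta e$ and $\Delta b\,\Delta p\,\Delta e$, and each type occurs. Apply Theorem \ref{thm:main}.

For $\psi_{\rm het}$, let $S=(A,\,AY,\,(1-A)Y)$. Then
\[
R_\tau=-\Delta e\Big\{\frac{\Delta\tau}{\tilde e}+\frac{\Delta m_0}{\tilde e(1-\tilde e)}\Big\},\qquad R=(\Delta\tau)^2+2\tilde\tau R_\tau .
\]
So $w(s)=\min\{2s_\tau,\,s_e+s_\tau,\,s_e+s_{m_0}\}$. Proposition \ref{prop:effective}$(i)$ gives $s_e^*=s_e$ and $s_{m_0}^*=s_{m_0}$. The fixed point equation then gives $s_\tau^*=\min\{s_\tau,s_e+s_{m_0}\}$. Hence $w(s^*)=w(s)$, and Theorems \ref{thm:upper} and \ref{thm:lower} apply.
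\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:link}]
The remainder is $R=F(h)-F(\tilde h)-F'(\tilde h)(e/\tilde e)\Delta h$. It vanishes when $h=\tilde h$, so $\omega_q=\infty$. In both parametrizations, $\partial_h\partial_qR=-F'(h)/q\ne0$ and $\partial_q^2R=0$ on the diagonal. Thus the Hessian has rank two, and Assumption \ref{as:two} holds.

In case $(i)$, $\partial_h^2R=F''(h)$ on the diagonal. In case $(ii)$, when $q=\tilde q$,
\[
R=F(h)-F(\tilde h)-\sqrt{F'(h)F'(\tilde h)}\,\Delta h
=-\frac{F'}{12}\Big\{\frac{F'''}{F'}-\frac32\Big(\frac{F''}{F'}\Big)^2\Big\}(\Delta h)^3+O(|\Delta h|^4),
\]
where the derivatives on the right are evaluated at $\tilde h$. The expression in braces is the Schwarzian derivative of $F$. It equals $-2\sqrt{F'}\,(1/\sqrt{F'})''$, so it vanishes on an interval if and only if $F$ is a ratio of affine functions there. Proposition \ref{prop:gap} completes the proof.
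\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Use Steps 1 and 2 of the proof of Theorem \ref{thm:lower}, with $\eta^0=(0,1/2,0)$ and $\gamma=(2,0,0)$. Then $K\asymp n^{2/(1+4s_t)}$. The marks have mean zero under both priors, so the first coordinate of \eqref{eq:shift} gives $\E_\theta t(x)=0$. Put
\[
V_\theta=\E_\theta[t(x)^2]=K^{-2s_t}\,\E[(\varphi^*)^2]\,(1/3+\theta\beta).
\]
The functions $a(x)$ and $b(x)$ are within $1/K$ of their prior means $a_\theta$ and $b_\theta$. By the second coordinate of \eqref{eq:shift}, $m=a_\theta+V_\theta$ does not depend on $\theta$. Since $\Psi(\pi(\eta))=tb+at^2+a^2/2$,
\[
\E_\theta\psi=a_\theta V_\theta+\tfrac12a_\theta^2+O(1/K)=\tfrac12(m^2-V_\theta^2)+O(1/K).
\]
The two means therefore differ by a quantity of order $K^{-4s_t}\asymp n^{-8s_t/(1+4s_t)}$. When $s_t<1/12$, this is of larger order than both $n^{-1/2}$ and the prior standard deviation of $\psi$, which is $O(K^{-1/2})$. The testing argument in Step 3 of that proof now gives the claim.
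\end{proof}

\end{document}
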